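# Regret Tails with Gaussian Side Observations: Exact Rates and an Infinite Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how unlikely large regret can be made in the Gaussian side-observation model of Wu, György and Szepesvári when the worst-case expected regret must remain $O(T^\beta)$. The minimax regret of this model has only two possible exponents, but its optimal regret tail has infinitely many. The smallest achievable probability of a large regret $x$ is $\exp(-\Theta(x^\gamma))$, where
$$\gamma=\beta+\frac{1-\beta}{2^k-1}$$
and $k$ is a distance in the feedback graph, measured through actions of equal payoff. For minimax optimal algorithms under strong observability, the exponents are $1,\frac23,\frac47,\frac8{15},\dots,\frac12$, and all of them occur. The result rests on a finite-time lower bound given by a convex program. If the regret budget is imposed on each action and $\beta$ exceeds the minimax exponent, one index rule attains this bound, including its leading constant, in every environment. We also characterize when such tails are compatible with logarithmic expected regret.

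## 1 Introduction

The difficulty of a stochastic online learning problem depends on what each action reveals about the others. Bandit feedback and full information are the classical cases, and feedback graphs [2, 3] include both. Wu, György and Szepesvári [1] refined the graph model: playing $i$ yields an unbiased Gaussian observation of the mean payoff of $j$, with a known variance that depends on both actions. They proved finite-time lower bounds for algorithms whose worst-case regret stays within a budget. For the graph case, they also gave upper bounds in expectation and with high probability. Later work treated arbitrary variances asymptotically [4] and examined finite-time optimality on graphs [5]. For a fixed variance matrix, the minimax exponent is $1/2$ under strong observability and $2/3$ under weak observability. The conclusions of [1] ask for a finer description of hardness.

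In this paper we ask how far problem-dependent probability bounds can be improved under a worst-case budget. This question has been studied for bandits. There, anytime algorithms with logarithmic regret concentrate poorly [6], and asymptotically optimal algorithms have polynomial tails [7]. The closest work is by Simchi-Levi, Zheng and Zhu [8], who show that a budget of order $T^\beta$ leads to the tail $\exp(-\Theta(x^\beta))$. Gupta, Sethi and Agrawal [9] obtain an exact constant on a Gaussian bandit instance when the expected number of suboptimal plays is capped. Under full information, the error probability of the greedy algorithm decays exponentially [1]. We show that side observations produce an infinite sequence of regimes between these two. To our knowledge, neither the intermediate exponents nor the exact rate for general variance matrices has appeared before.

Section 2 defines the problem. Section 3 gives a finite-time lower bound for arbitrary variances and computes its order from a graph distance. Section 4 shows that an index rule of Cowan and Katehakis [10], supplied with all side observations, attains the bound. It also identifies the actions at which the optimal tail can coexist with logarithmic expected regret. Section 5 lists open problems, and the appendices contain the proofs.

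## 2 Problem Formulation

There are $K\ge2$ actions with unknown mean payoffs $\theta\in\Theta=[0,D]^K$. The learner knows $D$ and the matrix $\Sigma=(\sigma_{ij}^2)$, where $\sigma_{ij}\in(0,\infty]$. Let $S_i=\{j:\sigma_{ij}<\infty\}$. After playing $i_t$ in round $t$, the learner observes $X_{t,j}\sim\mathcal N(\theta_j,\sigma_{i_tj}^2)$ for each $j\in S_{i_t}$. The noise is independent across coordinates and rounds. Every action belongs to some $S_i$.

Let $d_i(\theta)=\max_j\theta_j-\theta_i$, and let $N_i(T)$ count the plays of $i$ in the first $T$ rounds. The regret and its expectation are
$$\widehat R_T=\sum_i d_i(\theta)N_i(T),\qquad R_T(\theta)=\mathbb E_\theta\widehat R_T .$$
An algorithm **meets the budget $B$ at time $T$** if
$$d_i(\lambda)\,\mathbb E_\lambda N_i(T)\le B\qquad\text{for all }\lambda\in\Theta\text{ and all }i .$$
The condition $\sup_\lambda R_T(\lambda)\le B$ used in [1] implies this one, so our lower bounds apply to it. Conversely, meeting the budget $B$ implies $\sup_\lambda R_T(\lambda)\le(K-1)B$.

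The matrix $\Sigma$ is *strongly observable* if every action is observed by itself or by all other actions. Otherwise it is *weakly observable*. We set $\beta_\Sigma=1/2$ in the first case and $\beta_\Sigma=2/3$ in the second.

### 2.1 Notation

Let $h_{ij}=\sigma_{ij}^{-2}$ and $h=\sum_{i,j}h_{ij}$, and let $\sigma$ be the largest finite $\sigma_{ij}$. The KL divergence between the observations of action $i$ under $\theta$ and $\lambda$ is
$$I_i(\theta,\lambda)=\tfrac12\sum_jh_{ij}(\theta_j-\lambda_j)^2 .$$
We call $\theta$ *interior* if $\theta\in(0,D)^K$. Throughout, $a$ is a suboptimal action of $\theta$, $o$ is an optimal one, and $n$ is a positive integer. Constants $c,C>0$, and those implicit in $O$, $\Theta$ and $\asymp$, may depend on $\theta,\Sigma,D$ and on the parameters $b,\beta$ of a budget $bt^\beta$.

## 3 Lower Bounds

We begin with an informal example. There are three actions $0,1,2$, each observing itself. Action $0$ also observes $1$, and action $1$ also observes $2$. The means satisfy $\theta_0=\theta_1<\theta_2$.

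Suppose the noise makes action $2$ look bad and makes action $1$ look worse than action $0$ by $z$. A learner with budget $\sqrt T$ then plays $0$ most of the time, and can afford only about $\sqrt T/z$ plays of action $1$. The negative log-probability of such noise is of order
$$Tz^2+\sqrt T/z .$$
This is smallest at $z\asymp T^{-1/6}$, where it has order $T^{2/3}$. On a longer path, each further step has its own scale of distortion.

### 3.1 A General Finite Time Lower Bound

A **decoy** for $a$ is an environment $\lambda\in\Theta$ whose unique best action is $a$. Define
$$F(\lambda)=nI_a(\theta,\lambda)+B\sum_{i\ne a}\frac{I_i(\theta,\lambda)}{\lambda_a-\lambda_i},\qquad \Lambda_a(\theta,n,B)=\inf_{\lambda\text{ decoy for }a}F(\lambda). \tag{1}$$
Thus $F(\lambda)$ bounds the expected information that a learner within budget can collect under $\lambda$ while playing $a$ at most $n$ times. The program is convex, since each fraction is a squared seminorm divided by a positive linear function. Its value is nondecreasing in $B$, and
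$$\Lambda_a(\theta,n,uB)\le u\,\Lambda_a(\theta,n,B)\qquad(u\ge1). \tag{2}$$

**Theorem 1.** *Let $\eta\in(0,1]$, $(1+\eta)n\le T$ and $0<8KB\le\eta^2Dn$. If an algorithm meets the budget $B$ at time $T$, then for every $\theta\in\Theta$ and every suboptimal $a$,*
$$\mathbb P_\theta(N_a(T)>n)\ge\frac\eta4\exp\left(-(1+2\eta)\left(\sqrt{\Lambda_a(\theta,n,B)}+\frac{6KB\sqrt h}{\eta^2\sqrt n}\right)^2-\frac4{\eta^2}\right).$$

For fixed $\eta$, the terms other than $\Lambda_a$ are negligible when $B\to\infty$ and $B/n\to0$. The proof uses a worst-case budget as in [1], together with the change of measure used for tails in [6–8].

### 3.2 The Order of the Lower Bound

#### 3.2.1 Formulation

An *escape path* of length $k\ge1$ from $a$ is a sequence $a=a_0,a_1,\dots,a_k$ such that
$$a_{l+1}\in S_{a_l}\quad(0\le l<k),\qquad \theta_{a_0}=\dots=\theta_{a_{k-1}}<\theta_{a_k}.$$
The **depth** $k_a$ is the length of a shortest escape path. We set $k_a=\infty$ if there is no such path or if $a\notin S_a$, and we read $1/(2^\infty-1)$ as $0$.

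**Theorem 2.** *For every $\Sigma$, every interior $\theta$ and every suboptimal $a$, as $B/n\to0$,*
$$\Lambda_a(\theta,n,B)\asymp B\left(\frac nB\right)^{1/(2^{k_a}-1)} .$$

On a directed path the constant has a closed form.

**Proposition 3.** *Let the actions be $0,\dots,k$, where $k\ge2$. Let $S_l=\{l,l+1\}$ for $l<k$ and $S_k=\{k\}$, with all finite variances equal to $\sigma^2$. Let $\theta=(v,\dots,v,v+\Delta)$ be interior, with $\Delta>0$, and put $m=2^k-1$. As $B/n\to0$,*
$$\Lambda_0(\theta,n,B)\sim\frac{mB\Delta}{2\sigma^2}\left(\frac{n\Delta}{2^{(k-2)2^k+3}\,B}\right)^{1/m}.$$

For the three-action example, this equals $\frac34\sigma^{-2}\Delta^{4/3}B^{2/3}n^{1/3}$.

**Remark 4.** The ties in the definition of depth need not be exact. Moving $\theta$ by $o(\sqrt{B/n})$ in each coordinate changes $\Lambda_a$ by a factor $1+o(1)$. For $B=\sqrt n$, the tolerance is $o(n^{-1/4})$, much more than the resolution $n^{-1/2}$ of $n$ observations.

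#### 3.2.2 Comparison to Known Bounds

For an interior $\theta$ with at least one suboptimal action, put
$$k(\theta)=\max_{a:\,d_a(\theta)>0}k_a,\qquad \gamma=\beta+\frac{1-\beta}{2^{k(\theta)}-1}. \tag{3}$$

**Corollary 5.** *Let $\theta$ be as in (3), and let $\beta\in[\beta_\Sigma,1)$ and $b>0$. There is a constant $C$ such that every algorithm with $\sup_\lambda R_t(\lambda)\le bt^\beta$ for all $t\le T$ satisfies*
$$\mathbb P_\theta(\widehat R_T>x)\ge\exp(-Cx^\gamma)\qquad(C\le x\le T/C).$$
*If the worst-case bound is assumed only at $t=T$, the conclusion still holds for $x=T/C$ and all large $T$.*

Corollary 9 below gives the matching upper bound. At the minimax rate, the exponents $\gamma$ are:

| Depth $k(\theta)$ | $1$ | $2$ | $3$ | $4$ | $\cdots$ | $\infty$ |
|---|---|---|---|---|---|---|
| Strongly observable | $1$ | $2/3$ | $4/7$ | $8/15$ | $\cdots$ | $1/2$ |
| Weakly observable | $1$ | $7/9$ | $5/7$ | $31/45$ | $\cdots$ | $2/3$ |

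Every entry occurs. The path of Proposition 3 has depth $k$, and deleting its last self-loop makes it weakly observable without changing the depth. On either graph, strictly increasing means give depth $1$, and strictly decreasing means give depth $\infty$.

Full information has depth $1$. Bandits have depth $\infty$, which agrees with [8]. Suppose instead that every action observes itself and that one action is better than all the others, which are tied. Then $k_a$ is the directed distance from $a$ to the best action. The worst exponent on this standard family is therefore determined by the *diameter* of the feedback graph.

Corollary 5 also limits high-probability bounds of the kind in [1, Theorem 9]. If the budget $bt^\beta$ holds uniformly in $\delta$, a regret bound valid with probability $1-\delta$ must be $\Omega(\log^{1/\gamma}(1/\delta))$ once the horizon is large enough.

## 4 Algorithms

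Both of our algorithms start by playing each action once. In a round $t>K$, write $N_i=N_i(t-1)$ and $p_j=\sum_iN_ih_{ij}$. Let $\hat\theta_j$ be the inverse-variance weighted average of the observations of $j$, as in [4], projected onto $[0,D]$.

### 4.1 A Tail Optimal Algorithm

> **Algorithm 1.** Inputs: $\Sigma$, $D$, a positive nondecreasing function $g$.
> 1. Play each action once.
> 2. In round $t>K$, play an action maximizing $\hat\theta_i+g(t)/N_i$.

For bandits, this is the inflated sample mean rule of [10], apart from the projection. Related bonuses are used in [8], and the allocation resembles inverse gap weighting [11]. The bonus counts *plays*, although the estimate uses all *observations*. An action that looks nearly optimal is therefore played often even when its own mean is well known, and this carries information along an escape path.

**Theorem 6.** *For every $\eta\in(0,1]$ and every $T$, Algorithm 1 meets the budget*
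$$(1+\eta)g(T)+D+\frac{28\sigma\sqrt D}{\eta}\sum_{t\le T}g(t)^{-1/2}$$
*at time $T$. Under strong observability, the last term can be replaced by $24\sigma^2\eta^{-2}\sum_{t\le T}g(t)^{-1}$.*

**Theorem 7.** *Let $C_a=9\sigma\sqrt{hD}/d_a(\theta)$. For every $\theta\in\Theta$, every suboptimal $a$, all $n,T$ and every $\eta\in(0,1]$, Algorithm 1 satisfies*
$$\mathbb P_\theta(N_a(T)>n)\le\left(1+\frac T\eta\right)^{K/2}\exp\left(-\frac{1-C_a\sqrt{g(T)/n}}{1+\eta}\,\Lambda_a(\theta,n,g(n))\right).$$

From now on let $g(t)=bt^\beta$, with $b>0$, and write $\Lambda^{(n)}=\Lambda_a(\theta,n,g(n))$. Call an anytime algorithm **$g$-bounded** if it meets a budget $(1+o(1))g(t)$ at time $t$, as $t\to\infty$.

**Corollary 8 (Exact rate).** *Let $\beta\in(\beta_\Sigma,1)$. Fix any $\theta\in\Theta$ and any suboptimal $a$. Let $n=n_T\to\infty$ with $\limsup n/T<1$.*

*(i) Every $g$-bounded algorithm satisfies $-\log\mathbb P_\theta(N_a(T)>n)\le(1+o(1))\Lambda^{(n)}$.*

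*(ii) Algorithm 1 is $g$-bounded. If $n/g(T)\to\infty$, it satisfies*
$$-\log\mathbb P_\theta(N_a(T)>n)=(1+o(1))\Lambda^{(n)} .$$

Thus even an algorithm designed for one particular $\theta$ and $a$ cannot improve the rate of Algorithm 1. At the minimax exponent, the order is still optimal.

**Corollary 9.** *Let $\beta\in[\beta_\Sigma,1)$. Algorithm 1 has worst-case expected regret $O(T^\beta)$. For every $\theta$ as in (3), there is a constant $C$ such that*
$$\mathbb P_\theta(\widehat R_T>x)\le\exp(-x^\gamma/C)\qquad(x\ge CT^\beta).$$

### 4.2 An Algorithm with Logarithmic Regret

Algorithm 1 spends its budget even on easy problems. In bandits, light tails require more than logarithmic expected regret [7, 8]. With side observations, this depends on a local property.

Call a suboptimal action $a$ a **trap** if $a\notin S_a$, or if every other action in $S_a$ is strictly worse than $a$. In a bandit, every suboptimal action is a trap. An action of finite depth is never one.

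**Proposition 10.** *Suppose that an algorithm has $R_T(\lambda)=O(\log T)$ for every $\lambda$ with a unique optimal action. If $\theta$ is interior and $a$ is a trap, then $\mathbb P_\theta(N_a(T)>T/2)\ge T^{-A}$ for some $A>0$ and all large $T$.*

Traps are the only obstruction. Put $\ell_t=(2K+8)\log(1+t)$ and $r_j=\sqrt{2\ell_t/p_j}$. Action $i$ is *certified* in round $t$ if
$$\hat\theta_i-\hat\theta_j>r_i+r_j+DN_i^{-(1-\beta)/4}\qquad\text{for all }j\ne i .$$
The last term makes it very unlikely that $i$ is certified against a tied action that it observes.

> **Algorithm 2.** Inputs: $\Sigma$, $D$, $g(t)=bt^\beta$.
> 1. Play each action once.
> 2. In round $t>K$, play the certified action if there is one.
> 3. Otherwise, play an action maximizing $\hat\theta_i+g(t)/N_i$.

**Theorem 11.** *Let $\beta\in[\beta_\Sigma,1)$. Algorithm 2 has the following properties.*

*(i) It meets the budgets of Theorem 6 increased by $D$.*

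*(ii) If $\theta$ has a unique optimal action, then $R_T(\theta)=O(\log T)$.*

*(iii) Suppose also that $\theta$ is interior, that $a$ is not a trap, and that $n/\log T\to\infty$ as $T\to\infty$. Then*
$$-\log\mathbb P_\theta(N_a(T)>n)\ge(c-o(1))\Lambda^{(n)},$$
*where $c=1$ if $k_a\ge2$, and $c>0$ if $k_a=1$.*

With $\beta=\beta_\Sigma$, one anytime algorithm therefore has the minimax rate in $T$, logarithmic problem-dependent regret, and the optimal tail exponent at every action that is not a trap.

## 5 Conclusions and Open Problems

Under a worst-case budget, the optimal tail of the number of plays of a suboptimal action is given by the convex program (1). Its order depends on a distance in the feedback graph, which splits each observability class into infinitely many regimes.

Our exact constant concerns individual actions, per-action budgets and $\beta>\beta_\Sigma$. For the total regret, for a budget on the sum over actions, and at $\beta=\beta_\Sigma$, we have determined only the order of the logarithm of the tail. We have also not optimized the coefficient of $\log T$ in Theorem 11. It would be useful to know what dependence on the gaps is compatible with optimal tails.

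## References

[1] Y. Wu, A. György and Cs. Szepesvári. Online learning with Gaussian payoffs and side observations. NIPS, 2015.

[2] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. NIPS, 2011.

[3] N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.

[4] A. Atsidakou, O. Papadigenopoulos, C. Caramanis, S. Sanghavi and S. Shakkottai. Asymptotically-optimal Gaussian bandits with side observations. ICML, 2022.

[5] T. V. Marinov, M. Mohri and J. Zimmert. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. NeurIPS, 2022.

[6] A. Salomon and J.-Y. Audibert. Deviations of stochastic bandit regret. ALT, 2011.

[7] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[8] D. Simchi-Levi, Z. Zheng and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

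[9] P. Gupta, A. Sethi and S. Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.

[10] W. Cowan and M. N. Katehakis. Minimal-exploration allocation policies: Asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865.

[11] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[12] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.

[13] Y. Abbasi-Yadkori, D. Pál and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.

## A Proofs for Section 3

Write $\epsilon=B/n$ and $\Lambda=\Lambda_a(\theta,n,B)$. For a decoy $\lambda$, the *weights* are $c_a=n$ and $c_i=B/(\lambda_a-\lambda_i)$ for $i\ne a$. Thus $F(\lambda)=\sum_ic_iI_i(\theta,\lambda)$.

### A.1 Two Lemmas

**Lemma 12.** *If $\epsilon\le D$, then $\Lambda\ge Bd_a(\theta)^2/(4D\sigma^2)$.*

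*Proof.* Let $\lambda$ be a decoy, and put $e_j=|\lambda_j-\theta_j|$. Since $\lambda_a>\lambda_o$, we have $e_a+e_o\ge d_a(\theta)$. All weights are at least $B/D$, and every action has an observer with variance at most $\sigma^2$. Hence
$$F(\lambda)\ge\frac{B(e_a^2+e_o^2)}{2D\sigma^2}\ge\frac{Bd_a(\theta)^2}{4D\sigma^2}.\qquad\square$$

**Lemma 13.** *Let $\mu\in\Theta$ and $\epsilon\le s\le D$. Put $\lambda=(1-s/D)\mu+s\mathbf 1_a$, where $\mathbf 1_a$ is the $a$th unit vector. Then $\lambda\in\Theta$ and*
$$\lambda_a-\lambda_i=(1-s/D)(\mu_a-\mu_i)+s\qquad(i\ne a). \tag{4}$$
*If $a$ maximizes $\mu$, these differences are at least $\max\{d_i(\mu),s\}$. Whenever they are all at least $\epsilon$, the weights $c_i$ of $\lambda$ satisfy*
$$\sqrt{F(\lambda)}\le\Big(\sum_ic_iI_i(\theta,\mu)\Big)^{1/2}+s\sqrt{hn/2}. \tag{5}$$

*Proof.* The point $\lambda$ is a convex combination of $\mu$ and $D\mathbf 1_a$, and (4) is immediate. If $a$ maximizes $\mu$, the right side of (4) is at least $s$. It also equals $d_i(\mu)+s(1-d_i(\mu)/D)\ge d_i(\mu)$.

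For (5), note that $\|\lambda-\mu\|_\infty\le s$ and that all $c_i\le n$. Apply the triangle inequality to the norm $x\mapsto(\frac12\sum_{i,j}c_ih_{ij}x_j^2)^{1/2}$, which is at most $\|x\|_\infty\sqrt{hn/2}$. $\square$

### A.2 Proof of Theorem 1

Take any decoy $\mu$, and apply Lemma 13 with $s=8KB/(\eta^2n)$. The resulting decoy $\lambda$ has $d_i(\lambda)\ge s$ for all $i\ne a$, and its weights are at most those of $\mu$. Writing $F=F(\lambda)>0$, we get
$$\sqrt F\le\sqrt{F(\mu)}+\frac{6KB\sqrt h}{\eta^2\sqrt n}. \tag{6}$$

Include the algorithm's random seed in the initial $\sigma$-field, so that $i_{t+1}$ is determined at time $t$. Let $\tau$ be the round just before the $(n+1)$st play of $a$, or $T$ if that play does not occur by time $T$. Then $\tau$ is a stopping time, $N_a(\tau)\le n$, and $\{\tau<T\}=\{N_a(T)>n\}$.

Under $\lambda$, a play of $i$ adds a $\mathcal N(I_i,2I_i)$ variable to the log-likelihood ratio of $\lambda$ to $\theta$, where $I_i=I_i(\theta,\lambda)$. At time $\tau$, this log-likelihood ratio is $J+M$, where $J=\sum_iN_i(\tau)I_i$ and $M$ is a stopped martingale. The budget gives
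$$\mathbb E_\lambda J\le F,\qquad \mathbb E_\lambda M^2=2\,\mathbb E_\lambda J\le2F .$$
By the inequalities of Markov and Chebyshev,
$$\mathbb P_\lambda(J>(1+\eta)F)\le1-\frac\eta2,\qquad \mathbb P_\lambda\big(M>4\sqrt{F/\eta}\big)\le\frac\eta8,$$
$$\mathbb P_\lambda(N_a(T)\le n)\le\frac{KB}{s(T-n)}\le\frac\eta8 .$$

Let $E$ be the event that none of these three events occurs. It is determined at time $\tau$, and $\mathbb P_\lambda(E)\ge\eta/4$. Therefore
$$\mathbb P_\theta(N_a(T)>n)\ge\mathbb E_\lambda\big[e^{-J-M}\mathbb I_E\big]\ge\frac\eta4\exp\big(-(1+\eta)F-4\sqrt{F/\eta}\big).$$
Use $4\sqrt{F/\eta}\le\eta F+4/\eta^2$ and (6), and let $F(\mu)$ tend to $\Lambda$. $\square$

### A.3 Proof of Theorem 2

Write $k=k_a$ and $m=2^k-1$. We may assume that $\epsilon\le1$ is sufficiently small.

**Lower bound on $\Lambda$.** For $k=\infty$, use Lemma 12. Otherwise $a\in S_a$. Fix a shortest escape path $a_0,\dots,a_k$ and a decoy $\lambda$. Put $e_j=|\lambda_j-\theta_j|$ and $q=2\sigma^2F(\lambda)/B$. By Lemma 12, $q\ge\epsilon$ for small $\epsilon$. Define
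$$z_0=\epsilon,\qquad z_l=\max\{d_{a_l}(\lambda),\epsilon\}\quad(0<l<k),\qquad z_k=\theta_{a_k}-\theta_a .$$

For $l<k$, the weight of $a_l$ is at least $B/z_l$. Since $a$ observes itself and $a_l$ observes $a_{l+1}$,
$$e_a^2\le q\epsilon\le qz_l,\qquad e_{a_{l+1}}^2\le qz_l .$$
If $l+1<k$, the tie $\theta_{a_{l+1}}=\theta_a$ gives $d_{a_{l+1}}(\lambda)\le e_a+e_{a_{l+1}}$. At the last step, $\lambda_a>\lambda_{a_k}$ gives $z_k\le e_a+e_{a_k}$. Also $\epsilon\le\sqrt{qz_l}$. In all cases,
$$z_{l+1}\le2\sqrt{qz_l}.$$
A recursion of this form also determines the minimax grid in batched bandits [12]. Iterating it gives $(z_k/4q)^{2^k}\le\epsilon/(4q)$, that is, $4q\ge z_k(z_k/\epsilon)^{1/m}$. Hence $\Lambda\ge cB\epsilon^{-1/m}$.

**Upper bound on $\Lambda$.** By Lemma 13 with $s=\epsilon$, it suffices to find $\mu\in\Theta$, maximized by $a$, such that
$$\frac{I_i(\theta,\mu)}{\max\{d_i(\mu),\epsilon\}}\le C\epsilon^{-1/m}\qquad\text{for all }i. \tag{7}$$

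If $a\notin S_a$, raise $\theta_a$ to $D$ and keep the other means. Then $I_a=0$, and all other gaps are at least $D-\theta_o>0$. This proves (7).

Now suppose $a\in S_a$. For an action $j$ tied with $a$, let $\operatorname{dist}(j)$ be its directed distance from $a$ within the set of actions tied with $a$. Let $Q$ be the set of tied actions with $\operatorname{dist}(j)<k$. For finite $k$, define
$$\xi_l=\epsilon^{(2^{k-l}-1)/m}\qquad(0\le l\le k).$$
These numbers increase from $\xi_0=\epsilon$ to $\xi_k=1$, and $\xi_{l+1}^2/\xi_l=\epsilon^{-1/m}$. Put $x_0=0$ and $x_l=\theta_a\xi_l$ for $l\ge1$. For $k=\infty$, put all $x_l=0$. Define
$$\mu_j=\begin{cases}\theta_a-x_{\operatorname{dist}(j)},&j\in Q,\\ \theta_j,&\theta_j<\theta_a,\\ 0,&\text{otherwise.}\end{cases}$$
Then $\mu\in\Theta$, and $a$ maximizes $\mu$. Actions outside $Q$ have gaps bounded away from zero, so they satisfy (7).

If $k=\infty$, actions in $Q$ observe only members of $Q$ and actions worse than $a$. Their divergences are zero.

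If $k<\infty$, let $i\in Q$ have distance $l$. The denominator in (7) is at least $c\xi_l$, so it remains to show that $I_i\le C\xi_{l+1}^2$. For $l=k-1$, this holds because $\xi_k=1$. For $l\le k-2$, minimality of $k$ implies that $i$ observes no action better than $a$. Each tied action that it observes has distance at most $l+1<k$, and has moved by at most $x_{l+1}$. Worse actions have not moved. This proves (7). $\square$

### A.4 Proof of Proposition 3

For a decoy $\lambda$, put $y=\lambda_0-v$, $z_l=d_l(\lambda)$ for $0<l<k$, and $z_k=d_k(\lambda)+\Delta$. Then
$$\frac{2\sigma^2F}{B}=\frac{y^2+(z_1-y)^2}{\epsilon}+\sum_{l=1}^{k-1}\frac{(z_l-y)^2+(z_{l+1}-y)^2}{z_l}+\frac{(z_k-y)^2}{z_k-\Delta}. \tag{8}$$
Set $z_0=2\epsilon$ and $u_l=z_{l+1}^2/z_l$. We have $\prod_{l<k}u_l^{2^l}=z_k^{m+1}/z_0$ and $\sum_{l<k}l2^l=(k-2)2^k+2$. The AM–GM inequality with weights $2^l/m$ gives
$$\sum_{l=0}^{k-1}u_l\ge mz_k\left(\frac{z_k}{2^{(k-2)2^k+3}\,\epsilon}\right)^{1/m}, \tag{9}$$
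with equality when $u_l$ is proportional to $2^l$.

For the lower bound, Theorem 2 lets us restrict to decoys with $F/B\le C\epsilon^{-1/m}$. Then $|y|=O(\xi_1)$, with $\xi_l$ as in A.3. Start from $z_k\ge\Delta\xi_k$. If $z_{l+1}\ge c\xi_{l+1}$ and $l\ge1$, then $y=o(z_{l+1})$, and (8) forces $z_l\ge c'\xi_{l+1}^2\epsilon^{1/m}=c'\xi_l$. By backward induction, $y=o(z_l)$ uniformly for $l\ge2$. Also $y^2+(z_1-y)^2\ge z_1^2/2$. So (8) is at least $(1-o(1))\sum_lu_l$, and we apply (9) with $z_k\ge\Delta$.

For the upper bound, fix $z_k\in(\Delta,\Delta+v)$. Choose $z_1,\dots,z_{k-1}$ to give equality in (9), and set $y=z_1/2$. Then $z_l\asymp\xi_l$, so this defines a decoy for small $\epsilon$. For this decoy, (8) equals $(1+o(1))\sum_lu_l+O(1)$. Let $\epsilon\to0$ and then $z_k\downarrow\Delta$. $\square$

### A.5 Proofs of Remark 4 and Corollary 5

Apply Lemma 13 with $s=\epsilon$ to a nearly optimal decoy for $\theta$. One more use of the triangle inequality in its proof gives
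$$\sqrt{\Lambda_a(\theta',n,B)}\le\sqrt{\Lambda_a(\theta,n,B)}+(\epsilon+\|\theta-\theta'\|_\infty)\sqrt{hn/2}.$$
The same holds with $\theta$ and $\theta'$ exchanged. If $\|\theta-\theta'\|_\infty=o(\sqrt\epsilon)$ and $\epsilon\to0$, the last term is $o(\sqrt B)$. Lemma 12 now gives Remark 4.

For Corollary 5, choose $a$ of maximal depth and $n=\lceil x/d_a(\theta)\rceil$. Apply Theorem 1 at time $2n\le T$, with $\eta=1$ and $B=b(2n)^\beta$. Its conditions hold when $C$ is large. By Theorem 2, the exponent is $O(\Lambda+B^2/n+1)=O(n^\gamma)$. For the last assertion, use time $T$, $n=\lfloor T/2\rfloor$ and $B=bT^\beta$. $\square$

## B Proofs for Section 4.1

In round $t>K$, put $e_j=|\hat\theta_j-\theta_j|$ and
$$W_j=\sum_{s<t:\,j\in S_{i_s}}h_{i_sj}(X_{s,j}-\theta_j),\qquad Z_t=\sum_iN_iI_i(\theta,\hat\theta)=\tfrac12\sum_jp_je_j^2 .$$
Projection can only reduce the error, so $p_je_j\le|W_j|$. When the index rule selects $a$,
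$$\hat\theta_a-\hat\theta_i\ge\frac{g(t)}{N_i}-\frac{g(t)}{N_a}\qquad\text{for all }i. \tag{10}$$

The next lemma is the standard method of mixtures; see [13].

**Lemma 14.** *For either algorithm, every $t>K$, all $x,y,z>0$ and every $\eta\in(0,1]$,*
$$\mathbb P_\theta(|W_j|\ge xp_j+y)\le2e^{-2xy}, \tag{11}$$
$$\mathbb P_\theta\Big(\max_{K<t\le T}Z_t\ge z\Big)\le(1+T/\eta)^{K/2}e^{-z/(1+\eta)}. \tag{12}$$

*Proof.* For each $u\in\mathbb R^K$, the process $\exp\sum_j(u_jW_j-u_j^2p_j/2)$ is a martingale with mean one. Taking $u=\pm2x\mathbf 1_j$ gives (11).

Let $h_j=\sum_ih_{ij}$, and integrate over independent $u_j\sim\mathcal N(0,1/(\eta h_j))$. This gives the mean-one martingale
$$\prod_j\Big(1+\frac{p_j}{\eta h_j}\Big)^{-1/2}\exp\left(\frac{W_j^2}{2(p_j+\eta h_j)}\right).$$
For $K<t\le T$ we have $h_j\le p_j\le Th_j$. The martingale is then at least $(1+T/\eta)^{-K/2}e^{Z_t/(1+\eta)}$, and Ville's inequality gives (12). $\square$

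### B.1 Proof of Theorem 6

Fix $\theta$ and a suboptimal $a$, and write $d=d_a(\theta)$. The plays of $a$ made while $N_ad<(1+\eta)g(t)$, including its first play, cost at most $(1+\eta)g(T)+D$ in total.

Consider any other play of $a$, in round $t$, and write $g=g(t)$. Then $d-g/N_a$ is at least both $\eta d/2$ and $\eta g/N_a$. With $\underline N=\min\{N_a,N_o\}$, inequality (10) gives
$$e_a+e_o\ge d-\frac g{N_a}+\frac g{N_o}\ge\frac{\eta d}4+\frac{\eta g}{2\underline N}.$$
So some $j\in\{a,o\}$ has $e_j\ge\eta d/8+\eta g/(4\underline N)$.

Under strong observability, $j$ is observed by $a$ or by $o$. Hence $p_j\ge\underline N/\sigma^2$ and
$$|W_j|\ge\frac{\eta d}8p_j+\frac{\eta g}{4\sigma^2}.$$
By (11), the expected cost of such a play in round $t$ is at most
$$4d\exp\Big(-\frac{\eta^2dg}{16\sigma^2}\Big)\le\frac{24\sigma^2}{\eta^2g}.$$

In general, (10) gives $g/N_i\le2D$ for every $i$. Hence $p_j\ge g/(2D\sigma^2)$ and
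$$|W_j|\ge\frac{\eta d}{16}p_j+\frac{\eta dg}{32D\sigma^2}.$$
The expected cost is then at most
$$4d\exp\Big(-\frac{\eta^2d^2g}{256D\sigma^2}\Big)\le\frac{28\sigma}{\eta}\sqrt{\frac Dg}.$$
Summing over $t$ proves both bounds. $\square$

### B.2 Proof of Theorem 7

The main step shows that, whenever the index rule selects $a$, the estimate is close to a decoy whose weights are essentially no larger than the actual play counts.

**Lemma 15.** *If the index rule selects $a$ in round $t$ with $N_a=n$, then*
$$Z_t\ge\big(1-C_a\sqrt{g(t)/n}\big)\,\Lambda_a(\theta,n,g(t)).$$

*Proof.* Put $B=g(t)$, $\epsilon=B/n$, $\Lambda=\Lambda_a(\theta,n,B)$ and $w=\sqrt{8hD\sigma^2\epsilon}/d_a(\theta)$. Since $3w\le C_a\sqrt\epsilon$, we may assume $w<1/3$. As $h\sigma^2\ge1$ and $d_a(\theta)\le D$, we have $8\epsilon/D\le w^2$. In particular, $\rho:=1-2\epsilon/D\ge1-w$.

Apply Lemma 13 to $\mu=\hat\theta$ with $s=2\epsilon$. By (4) and (10), for $i\ne a$,
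$$\lambda_a-\lambda_i\ge\rho\,(B/N_i-\epsilon)+2\epsilon\ge\rho B/N_i+\epsilon .$$
Thus $\lambda$ is a decoy, and all its weights satisfy $c_i\le N_i/\rho$. By (5) and Lemma 12,
$$\sqrt\Lambda\le\sqrt{Z_t/\rho}+\sqrt{2h\epsilon B}\le\sqrt{Z_t/\rho}+w\sqrt\Lambda .$$
Hence $Z_t\ge(1-w)^3\Lambda\ge(1-3w)\Lambda$. $\square$

Theorem 7 is trivial if $C_a\sqrt{g(T)/n}\ge1$. Otherwise, suppose that the $(n+1)$st play of $a$ occurs in a round $t\le T$. Then $t>K$ and $g(n)\le g(t)\le g(T)$. Lemma 15 and monotonicity in $B$ give
$$Z_t\ge\big(1-C_a\sqrt{g(T)/n}\big)\,\Lambda_a(\theta,n,g(n)).$$
The theorem follows from (12). $\square$

### B.3 Proofs of Corollaries 8 and 9

For $g(t)=bt^\beta$, the last term in Theorem 6 is $O(T^{1-\beta/2})$ in general and $O(T^{1-\beta})$ under strong observability. It is therefore $O(g(T))$ for $\beta\ge\beta_\Sigma$, and $o(g(T))$ for $\beta>\beta_\Sigma$. Since $\eta$ is arbitrary, both claims about the worst case follow.

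For Corollary 8(i), fix a small $\eta>0$. For large $T$, the time $\lceil(1+\eta)n\rceil$ is at most $T$, and the algorithm meets the budget $B=(1+2\eta)g(n)$ at that time. By Lemma 12, $\Lambda^{(n)}\ge cn^\beta$, so $B^2/n=o(\Lambda^{(n)})$. Theorem 1 and (2) give
$$-\log\mathbb P_\theta(N_a(T)>n)\le\big((1+2\eta)^2+o(1)\big)\Lambda^{(n)} .$$
Let $\eta\to0$. For part (ii), $n/g(T)\to\infty$ implies $\log T=o(\Lambda^{(n)})$. Theorem 7 then gives the reverse inequality as $\eta\to0$.

For Corollary 9, the event $\widehat R_T>x$ implies $N_a(T)>n:=\lfloor x/(KD)\rfloor$ for some suboptimal $a$. If $x\ge CT^\beta$ with $C$ large, then $C_a\sqrt{g(T)/n}\le1/2$, and Theorem 2 gives $\Lambda^{(n)}\ge cx^\gamma$. Apply Theorem 7 with $\eta=1$ and sum over $a$. The prefactor is at most polynomial in $x$, so it is absorbed by enlarging $C$. $\square$

## C Proofs for Section 4.2

### C.1 Proof of Proposition 10

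If $a\notin S_a$, form $\lambda$ by raising $\theta_a$ to $D$. Otherwise, keep the means in $S_a$ and set all others to zero. In both cases, $\lambda$ is a decoy with $I_a(\theta,\lambda)=0$. The laws of the first $T$ rounds therefore satisfy
$$\mathrm{KL}(\mathbb P_\lambda,\mathbb P_\theta)=\sum_{i\ne a}\mathbb E_\lambda N_i(T)\,I_i(\theta,\lambda)\le CR_T(\lambda)=O(\log T).$$
For large $T$, the event $E=\{N_a(T)>T/2\}$ has $\mathbb P_\lambda(E)\ge1/2$. Data processing gives
$$\mathrm{KL}(\mathbb P_\lambda,\mathbb P_\theta)\ge\tfrac12\log\frac1{\mathbb P_\theta(E)}-\log2,$$
which proves the claim. $\square$

### C.2 Proof of Theorem 11

**Certified plays.** If a suboptimal $a$ is certified in round $t$, then $e_a+e_o>r_a+r_o$, so $Z_t>\ell_t$. By (12) with $\eta=1$, for every $z\ge0$,
$$\sum_{t>K}\mathbb P_\theta\big(Z_t\ge\max\{\ell_t,z\}\big)\le\sum_{t>K}(1+t)^{K/2}e^{-\ell_t/4-z/4}\le e^{-z/4}. \tag{13}$$
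Taking $z=0$ shows that the expected number of certified suboptimal plays is at most one. The proof of Theorem 6 applies unchanged to all other plays. This proves (i).

**Index plays.** Suppose that the optimal action is unique, and let $d_{\min}$ be the smallest positive gap. Fix $\eta\in(0,1/2]$, and choose $\epsilon_0\in(0,D]$ with $C_a\sqrt{\epsilon_0}\le\eta$. Constants below may depend on $\eta$.

Let $E_n$ be the event that the $(n+1)$st play of $a$ is made by the index rule in some round $t\le T$. Assume $n\ge C\log T$, with $C$ large. There are two cases on $E_n$.

If $g(t)\le\epsilon_0n$, then $t=O(n^2)$, and Lemma 15 gives $Z_t\ge(1-\eta)\Lambda^{(n)}$.

If $g(t)>\epsilon_0n$, then (10) gives $1/N_i\le D/g(t)+1/n$. Hence, for all $i$ and $j$,
$$N_i\ge\frac{\epsilon_0n}{2D},\qquad p_j\ge\frac{\epsilon_0n}{2D\sigma^2}.$$
For large $C$, it follows that all $r_j\le d_{\min}/8$ and that $DN_o^{-(1-\beta)/4}\le d_{\min}/4$. Since $o$ is not certified, some $j\ne o$ has $\hat\theta_o-\hat\theta_j\le d_{\min}/2$. Thus $e_o+e_j\ge d_{\min}/2$, and $Z_t\ge cn$.

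Apply (12) with horizon $O(n^2)$ in the first case and horizon $T$ in the second. After adjusting constants,
$$\mathbb P_\theta(E_n)\le Cn^K\exp\Big(-\frac{1-\eta}{1+\eta}\Lambda^{(n)}\Big)+e^{-cn}\qquad(n\ge C\log T). \tag{14}$$
By Lemma 12, the right side is summable in $n$. Together with (13), this gives $\mathbb E_\theta N_a(T)=O(\log T)$ and proves (ii).

**Tails.** Suppose that $a$ is not a trap. Then it observes itself and some $j\ne a$ with $\theta_j\ge\theta_a$. If $a$ is certified when $N_a=n$, then
$$e_a+e_j\ge\theta_j-\theta_a+Dn^{-(1-\beta)/4},\qquad Z_t\ge\frac{n(e_a+e_j)^2}{4\sigma^2}.$$
By (13), the probability that the $(n+1)$st play of $a$ is certified is at most $\exp(-cn^{(1+\beta)/2})$.

If $k_a\ge2$, Theorem 2 gives $\Lambda^{(n)}=O(n^{(1+2\beta)/3})=o(n^{(1+\beta)/2})$. Adding (14) and letting $\eta\to0$ proves (iii) with constant $1$.

If $k_a=1$, we can choose $j$ with $\theta_j>\theta_a$. The probability of certification is then at most $e^{-cn}$. Since $\Lambda^{(n)}\asymp n$, adding (14) proves the remaining case. $\square$
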